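# The Exact Frontier between Bayesian Privacy and Input Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a classifier must reveal about its training data in order to stay correct under input perturbations. For two classes, any data law with $d$ i.i.d. coordinates, and any $\ell_p$ ($p<\infty$) or Hamming threat model, a one-coordinate formula gives the largest radius $r^*(R)$ attainable when the model leaks $Rd$ nats about each client. Below this radius, a non-interactive learner with Local Differential Privacy (LDP) has robust accuracy tending to one. Above it, every learner with Maximum Bayesian Privacy (MBP) is asymptotically no better than a constant classifier. Neither a trusted curator nor average-case accounting moves the frontier. For robust fitting of Gaussian data the price is exactly $\frac d2\ln\frac1{1-2r^2}$ nats per record, to leading order. The same formula gives the exact model size in the law of robustness. Reconstruction privacy behaves differently: the whole frontier is attained by models from which no attacker without side information reconstructs a record better than by blind guessing.

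## 1. Introduction

A deployed classifier faces two adversaries. One perturbs the test input to change the prediction. The other studies the model to learn about the people who supplied the training data. Experiments suggest that defending against the first helps the second [13, 14].

Zhang and Chen [1] proposed treating both within one theory. They compare LDP with worst-case and average-case Bayesian privacy, and they seek the function that converts privacy leakage into input robustness. Their bound on input sensitivity involves no accuracy requirement, and a constant classifier is both perfectly private and perfectly insensitive. Once the classifier must also be correct, the question becomes the following.

> Given a leakage budget, what is the largest radius at which any learner can classify correctly, and which mechanism attains it?

Earlier work gives orders of magnitude for related quantities. To our knowledge, it identifies neither the frontier nor an optimal mechanism. We make three contributions.

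- **First**, we determine the frontier and show that it is the same for LDP, MBP and average leakage (Theorem 4.4). It is attained when each client randomizes its own record. Under MBP it is a sharp threshold, at which the best robust accuracy drops from $1$ to $1/2$.
- **Second**, we solve the formula for Gaussian and Boolean data (Theorem 4.5). We show that it gives the number of bits a robust model needs (Corollary 4.6), and we extend the threshold to dependent features (Corollary 4.7).
- **Third**, we show that reconstruction privacy costs no robustness (Theorem 5.2). For Boolean data we also find the exact advantage that must be conceded to an attacker who already knows a prefix of the record (Proposition 5.3).

Section 2 reviews related work and Section 3 sets up the framework. Section 4 treats Bayesian privacy and Section 5 treats reconstruction. All proofs are in the appendices. Logarithms are natural, and Table 1 lists the main notation.

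**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $n$, $d$ | clients per class, coordinates per record |
| $X_{y,i}$, $Z_{y,i}$ | private record and test input of client $i$ in class $y$ |
| $P_y$ | law of one coordinate of $(X_{y,i},Z_{y,i})$ |
| $W$, $f_W$ | released model and its classifier |
| $R$, $r$ | leakage per coordinate, perturbation radius |
| $\mathsf C$ | optimal transport cost |
| $\Delta$, $r^*$ | separation function, frontier |

## 2. Related Work

### 2.1 Privacy Measurements

MBP bounds the ratio of the attacker's posterior to its prior [1, 2]. It is also called information privacy [3], and it is implied by LDP [4]. Local privacy can be far more restrictive than central privacy [5], so their agreement here is not automatic. Budgets that grow with the dimension were advocated by Bhowmick et al. [6] as protection against reconstruction.

### 2.2 Robustness and Memorization

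Bubeck and Sellke [7] showed that smooth interpolation of noisy labels on isoperimetric data needs order $nd$ parameters, up to logarithms. More et al. [8] relate that law to robust generalization. When the class distributions are known, the optimal adversarial risk is an optimal transport quantity [9, 10]. Our formula applies transport to posteriors and optimizes over what is revealed.

Brown et al. [11] and Feldman, Kornowski and Lyu [12] proved that accuracy alone can force $\Omega(d)$ bits of memorization per example. In their models, training and test points are weakly correlated. We use the same kind of cluster model with constant correlation, where the linear cost comes from robustness.

### 2.3 Privacy versus Robustness

Privacy and robustness to corrupted *training* data can be converted into each other [16, 17]. Noise added to the *test* input certifies predictions [18], but does not protect training data. For training privacy against test-time robustness, Ghazi et al. [15] showed that the two together can require more samples than either alone. Table 2 compares the closest results.

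**Table 2: Closest quantitative results**

| Reference | Resource | Requirement | Precision |
|---|---|---|---|
| [7] | parameters | smooth fit | up to logarithms |
| [11, 12] | information | accuracy | order of magnitude |
| [15] | private samples | robust halfspaces | order of magnitude |
| This work | LDP, MBP, information, bits | robust accuracy | exact rate and optimal mechanism |

### 2.4 Tools

Coupling measures one coordinate at a time is Marton's method [19]. It leads to exact concentration exponents in product spaces; see Yu [20] and the references there. Those exponents do not give our frontier, because the posterior of a random client has nearly unchanged coordinate marginals.

In Gaussian space, the gain from such a centering condition is Fathi's form of the Blaschke–Santaló inequality [21]. Courtade, Fathi and Mikulincer [22] proved it by time reversal, and Lemma A.1 is a discrete counterpart of their coupling. Our mechanism hides data among decoys, as in the fuzzy vault [23]. We compress it by rejection sampling, as in [24].

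## 3. Attack and Protection Framework

### 3.1 Data Model

There are $2n$ independent clients $(y,i)$, with public label $y\in\{0,1\}$ and $i\in[n]$. Each has a private record $X_{y,i}\in\mathcal X^d$ and a test input $Z_{y,i}\in\mathcal Z^d$. The $d$ coordinate pairs are i.i.d. with law $P_y$ on $\mathcal X\times\mathcal Z$, where $\mathcal X$ is any standard Borel space. There are two main examples.

- **Robust fitting.** Here $Z=X$. If also $P_0=P_1$, the labels are pure noise, as in the law of robustness.
- **Robust generalization.** Each client has a cluster center with i.i.d. coordinates. Its record holds a fixed number of noisy samples from the cluster, and its test input is a fresh sample.

The laws $P_y$ are fixed. All limits are taken as $d\to\infty$, with $n\to\infty$ and $\ln n=o(d)$.

### 3.2 Attack Model

**Input attacker.** This attacker knows the model and moves the test input by at most $r$ in the metric
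$$\operatorname{dist}(z,z')=\Big(\frac1d\sum_{t=1}^d\delta(z_t,z'_t)^p\Big)^{1/p}.$$
We allow two settings, with $m$ fixed:

- $\mathcal Z=\mathbb R^m$, $\delta$ is induced by a norm, $1\le p<\infty$, and test coordinates have finite $p$-th moments;
- $\mathcal Z=\Sigma^m$ for a finite set $\Sigma$, $\delta$ is normalized Hamming distance, and $p=1$.

**Privacy attacker.** This attacker knows the laws $P_y$, the learner and the released model. It has unlimited computing power.

### 3.3 Protection Model

**Protector's method.** A learner is a randomized map from the records to a model $W$ in a standard Borel space. The model specifies a classifier $f_W:\mathcal Z^d\to\{0,1\}$, jointly Borel in the model and the input.

**Protector's knowledge.** The learner may know $P_0$ and $P_1$. It has no access to the test inputs except through the records.

## 4. Connecting Bayesian Privacy and Input Robustness

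### 4.1 Measurements for Bayesian Privacy

**Definition 4.1.** A learner is:

- **$\xi$-LDP** if $W$ is computed from public randomness and one message per client, and, for each value of the public randomness, replacing a record changes the law of its message by a factor of at most $e^\xi$;
- **$\xi$-MBP** if, for every client and almost every $w$, the posterior of its record given $W=w$ has density in $[e^{-\xi},e^\xi]$ relative to the prior;
- of **average leakage $\xi$** if $\frac1n\sum_i I(X_{y,i};W)\le\xi$ for both $y$.

Each condition implies the next. Central $\xi$-differential privacy at the client level lies between the first two. The average measure in [1] uses the Jensen–Shannon divergence. That divergence is bounded and cannot resolve leakage of order $d$, so we use mutual information instead.

### 4.2 Measurement for Input Robustness

**Definition 4.2.** The robust accuracy at radius $r$ is
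$$\mathrm{Acc}_r=\frac1{2n}\sum_{y,i}\Pr\big[f_W(z)=y\text{ for all }z\text{ with }\operatorname{dist}(z,Z_{y,i})\le r\big].$$

These events are universally measurable. A constant classifier has robust accuracy $1/2$.

### 4.3 The Frontier

For laws $\alpha,\beta$ on $\mathcal Z$, let $\mathsf C(\alpha,\beta)$ be the minimum of $\mathbb E\,\delta(Z,Z')^p$ over their couplings.

**Definition 4.3.** A *scheme* consists of a finite-valued variable $T$ and channels $K_{y,\tau}$ from $\mathcal X$ to a finite set $\mathcal U$. Draw $T$, $(X_0,Z_0)\sim P_0$ and $(X_1,Z_1)\sim P_1$ independently. Then draw $U_y\sim K_{y,T}(\cdot\mid X_y)$ independently for $y=0,1$. The scheme has *rates* $I(X_y;U_y\mid T)$ and *value*
$$\mathbb E\,\mathsf C\big(\operatorname{law}(Z_0\mid U_0,T),\ \operatorname{law}(Z_1\mid U_1,T)\big).$$
Let $\Delta(R_0,R_1)$ be the supremum of the values of schemes with rates at most $R_0,R_1$. Set
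$$r^*(R)=\tfrac12\,\Delta(R,R)^{1/p},\qquad r^*(\infty)=\sup_Rr^*(R).$$

The function $\Delta$ is nondecreasing and bounded by $\mathbb E\,\delta(Z_0,Z_1)^p$. It is concave, because schemes can be mixed through $T$. Hence it is continuous on $(0,\infty)^2$.

**Theorem 4.4 (Privacy–robustness frontier).** *Let $R,r>0$.*

*(a) If $r<r^*(R)$, there are $Rd$-LDP learners with $\mathrm{Acc}_r\to1$.*

*(b) If $r>r^*(R)$, all $Rd$-MBP learners satisfy $\limsup\mathrm{Acc}_r\le\frac12$.*

*(c) If $r>r^*(R)$, all learners of average leakage $Rd$ satisfy*
$$\limsup\mathrm{Acc}_r\le\tfrac12+\tfrac12\big(r^*(R)/r\big)^p<1.$$

*(d) If $r>r^*(\infty)$, all learners, private or not, satisfy $\limsup\mathrm{Acc}_r\le\frac12$.*

Part (a) uses the strongest of the three privacy notions and part (c) uses the weakest. A curator who sees every record, knows the prior, and is charged only for average leakage therefore gains no radius over clients who randomize separately.

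### 4.4 Closed Forms

Write $J(a)=\frac{1+a}2\ln(1+a)+\frac{1-a}2\ln(1-a)$.

**Theorem 4.5.** *Let $P_0=P_1$ and $0<\rho\le1$.*

*(a) If $(X,Z)$ is a standard Gaussian pair with correlation $\rho$ and the threat model is $\ell_2$, then*
$$r^*(R)=\rho\sqrt{\frac{1-e^{-2R}}2}.$$

*(b) If $X,Z$ are uniform signs with correlation $\rho$ and the threat model is Hamming, then $r^*(R)=\rho a/4$, where $a\in(0,1]$ solves $J(a)=\min\{2R,\ln2\}$.*

In (a) the optimal channel adds Gaussian noise. For $\rho=1$, radius $r$ costs $\frac12\ln\frac1{1-2r^2}$ nats per coordinate. Gaussian concentration alone gives the lower bound $r^2/2$. This is too small by a factor of two at small radii, and by an unbounded factor near the largest radius.

In (b) the optimal scheme splits the coordinates in half. Each class applies randomized response to its own half and reveals nothing about the other.

### 4.5 Model Size and Dependent Features

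**Corollary 4.6 (Exact law of robustness).** *Let $P_0=P_1$. If $r<r^*(R)$, there are learners with at most $e^{2nRd}$ possible outputs and $\mathrm{Acc}_r\to1$. If $r>r^*(R)$, there are none.*

For example, robustly fitting $2n$ Gaussian points with uninformative labels at radius $r<1/\sqrt2$ takes $(1+o(1))\,nd\log_2\frac1{1-2r^2}$ bits.

A stationary finite-alphabet process is *almost block-independent* if there are $\eta_m\to0$ with the following property. For each $m$ and all large $d$, its first $md$ symbols can be coupled with $d$ independent copies of its first $m$ symbols, at expected normalized Hamming distance at most $\eta_m$. Mixing Markov chains and stationary codings of i.i.d. processes have this property [25, Chapter IV].

**Corollary 4.7.** *Let $Z=X$ consist of the first $N$ symbols of an almost block-independent process, one process per class, under Hamming perturbations. Let $r_m^*$ be the frontier for independent $m$-blocks. Then $r^*(R):=\lim_m r_m^*(mR)$ exists for every $R>0$, and Theorem 4.4(a)–(c) holds with $N$ in place of $d$.*

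## 5. Relationship between Reconstruction Privacy and Input Robustness

### 5.1 Measurement of Reconstruction

The other privacy measure in [1] is the distance between the true records and an attacker's successive guesses. We allow subexponentially many guesses, and count a guess as successful if it is close to any record.

**Definition 5.1.** For a measurable loss $\ell:\mathcal X\times\mathcal X\to[0,1]$, the *blind error* of class $y$ is $D_y=\inf_{\hat x}\mathbb E_{P_y}\ell(X,\hat x)$. A list of guesses *$\eta$-reconstructs* if some guess $\hat x\in\mathcal X^d$ and some client $(y,i)$ satisfy
$$\frac1d\sum_t\ell(X_{y,i,t},\hat x_t)\le D_y-\eta.$$

### 5.2 Robustness without Reconstruction

**Theorem 5.2.** *Let $r<r^*(R)$ and $M=e^{o(d)}$. The learners in Theorem 4.4(a) can be chosen so that, for every loss $\ell$ and every $\eta>0$, any list of $M$ guesses computed from $W$ $\eta$-reconstructs with probability $o(1)$.*

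By Theorem 4.4(d), this covers every radius below the limit for non-private learners. By truncation, it also covers squared error on Gaussian data. In this model, therefore, no trade-off between reconstruction error and robustness holds for all learners. Trade-offs like the one observed in [14] must come from further properties of the data or the learner.

The leaked information can still be used by an attacker who knows part of a record.

**Proposition 5.3.** *In the Boolean model of Theorem 4.5(b), let $0<r<\rho/4$ and suppose $\mathrm{Acc}_r\to1$. Pick a client and a position $t$ uniformly at random. Given $W$, the client's label and the first $t-1$ bits of its record, an attacker can predict bit $t$ with probability at least $\frac12+\frac r\rho-o(1)$. The constant $r/\rho$ is optimal.*

## 6. Conclusions

Input robustness has an exact price in Bayesian leakage, and local randomization pays no more than that price. The same quantity is the storage cost of a robust model. None of the leaked information needs to help an attacker who starts with only the prior.

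The results are asymptotic and concern two classes and leakage proportional to the dimension. They count all information about a client's record, including information about its cluster. We leave open whether a curator helps with three or more classes, or for data with long-range dependence.

## Appendix A. Analysis for Theorem 4.4(b)–(d)

Robustness forces the test posteriors of the two classes to be far apart. We extract from them a scheme whose value is at least their transport cost and whose rates are at most the leakage, up to vanishing errors.

In A.1–A.3, assume that $\mathcal X$ is finite and that test coordinates lie in a finite set of diameter $D$. Let $\mu_y$ be the $X$-marginal of $P_y$, restricted to its support. Let $\mu_{\min}$ be the least positive mass of $\mu_0$ or $\mu_1$. Write $\mathsf C_d$ for the transport cost of $\operatorname{dist}^p$.

### A.1 Reduction to One Coordinate

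**Lemma A.1.** *If $Z\sim\nu_0$ and $Z'\sim\nu_1$ are independent, then*
$$\mathsf C_d(\nu_0,\nu_1)\le\frac1d\sum_{t=1}^d\mathbb E\,\mathsf C\big(\operatorname{law}(Z_t\mid Z_{<t}),\ \operatorname{law}(Z'_t\mid Z'_{>t})\big).$$

*Proof.* Multiply by $d$ and use induction. The case $d=1$ is trivial. For the inductive step, build a coupling $(A,B)$ as follows.

1. Draw $B_d$ from $\beta=\operatorname{law}(Z'_d)$.
2. Given $B_d=b$, draw $(A_{<d},B_{<d})$ from an optimal coupling of $\operatorname{law}(Z_{<d})$ and $\operatorname{law}(Z'_{<d}\mid Z'_d=b)$.
3. Let $\pi_u$ be an optimal coupling of $\operatorname{law}(Z_d\mid Z_{<d}=u)$ and $\beta$. Draw $A_d$ from $\pi_{A_{<d}}$ conditioned on its second coordinate being $B_d$.

Clearly $B\sim\nu_1$. The first marginal in step 2 does not depend on $b$, so $A_{<d}$ is independent of $B_d$. Given $A_{<d}=u$, the pair $(A_d,B_d)$ therefore has law $\pi_u$. Thus $A\sim\nu_0$, and the last coordinate costs exactly the $d$-th summand. For the other coordinates, apply the induction hypothesis for each $b$ and average. ∎

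For a law $Q$ of a class-$y$ record, with coordinate marginals $Q_t$, put
$$e(Q)=\frac1d\sum_t\|Q_t-\mu_y\|_1.$$

**Lemma A.2.** *Let $Q_y\ll\mu_y^{\otimes d}$. Let $\nu_y$ be the law of $Z$ when $X\sim Q_y$ is passed through $P_y(z\mid x)$ coordinatewise. Put $e_y=e(Q_y)$ and $\kappa_y=\mathrm{KL}(Q_y\|\mu_y^{\otimes d})/d$. Then*
$$\mathsf C_d(\nu_0,\nu_1)\le\Delta(\kappa_0+ce_0,\ \kappa_1+ce_1)+c(e_0+e_1),$$
*where $c=3D^p+\mu_{\min}^{-1}\ln|\mathcal X|$.*

*Proof.* Fix $t$. Take $U=Z_{<t}$ for class $0$ and $U=Z_{>t}$ for class $1$. Let $K_{y,t}$ be the conditional law of $U$ given $X_t$, chosen arbitrarily where it is undefined. The triple $(X_t,Z_t,U)$ has law
$$Q_{y,t}(x)\,P_y(z\mid x)\,K_{y,t}(u\mid x).$$
Replacing $Q_{y,t}$ by $\mu_y$ gives a scheme with constant $T$. Put $\varepsilon_{y,t}=\|Q_{y,t}-\mu_y\|_1$.

*Value.* The replacement moves the law of $(U,Z_t)$ by at most $\varepsilon_{y,t}$ in $\ell_1$. So it moves the law of $U$ by at most $\varepsilon_{y,t}$, and the posteriors of $Z_t$ by at most $2\varepsilon_{y,t}$ on average. The cost $\mathsf C$ is bounded by $D^p$ and is $D^p$-Lipschitz in $\ell_1$ in each argument. Hence the $t$-th summand of Lemma A.1 exceeds the scheme's value by at most $3D^p(\varepsilon_{0,t}+\varepsilon_{1,t})$.

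*Rates.* We have $Q_{y,t}\ge(1-\theta)\mu_y$ for $\theta=\min\{1,\varepsilon_{y,t}/\mu_{\min}\}$. Mutual information is concave in the input law and lies in $[0,\ln|\mathcal X|]$. So the scheme's rate for class $y$ is at most $I_{Q_y}(X_t;U)+\theta\ln|\mathcal X|$. Moreover,
$$\sum_tI_{Q_0}(X_t;Z_{<t})\le\sum_tI_{Q_0}(X_t;X_{<t})=\mathrm{KL}\Big(Q_0\,\Big\|\,\bigotimes_tQ_{0,t}\Big)\le d\kappa_0.$$
The same bound holds for class $1$ with the order reversed.

Bound each scheme's value by $\Delta$ at its rates, average over $t$, and use concavity and monotonicity. ∎

### A.2 Centering

Let $(\bar X_y,\bar Z_y)$ be the data of a uniformly random client of class $y$, chosen independently of everything else.

**Lemma A.3.** *Let $F(w)\subseteq\mathcal X^d$ and $b(w)=\Pr[\bar X_y\in F(w)\mid W=w]$. Let $Q^w$ be the law of $\bar X_y$ given $W=w$ and $\bar X_y\in F(w)$. For every learner,*
$$\mathbb E\big[b(W)\,e(Q^W)\big]\le\varepsilon_d:=|\mathcal X|\big(n^{-1}+d^{-1/2}\big)^{1/2}.$$

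*Proof.* Fix a letter $x$ and define $\zeta_i\in[-1,1]^d$ by $\zeta_{i,t}=\mathbf 1[X_{y,i,t}=x]-\mu_y(x)$. Then
$$b(w)\big(Q^w_t(x)-\mu_y(x)\big)_{t\le d}=\mathbb E\Big[\frac1n\sum_{i:\,X_{y,i}\in F(W)}\zeta_i\ \Big|\ W=w\Big].$$
Every $S\subseteq[n]$ satisfies $\|\sum_{i\in S}\zeta_i\|_2^2\le\sum_{i,j}|\langle\zeta_i,\zeta_j\rangle|$. The entries $\zeta_{i,t}$ are independent and centered, so this double sum has mean at most $nd+n^2\sqrt d$. Apply Jensen's inequality and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$, then sum over $x$. ∎

### A.3 The Finite Case

**Lemma A.4.** *Let the sets $G_0(w),G_1(w)\subseteq\mathcal Z^d$ be at distance at least $s$, where $s^p>\Delta(R,R)$. Put $a_y(w)=\Pr[\bar Z_y\in G_y(w)\mid W=w]$ and $g=\mathbb E[a_0(W)+a_1(W)-1]$.*

*(i) If the average leakage is $Rd$, then $\limsup g\le\Delta(R,R)/s^p$.*

*(ii) If every client's posterior density is at most $e^{Rd}$, then $\limsup g\le0$.*

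*Proof.* (i) Let $Q_y^w$ and $\nu_y^w$ be the laws of $\bar X_y$ and $\bar Z_y$ given $W=w$. Under any coupling of $\nu_0^w$ and $\nu_1^w$, both points lie in their respective sets with probability at least $a_0(w)+a_1(w)-1$. Hence
$$gs^p\le\mathbb E\,\mathsf C_d(\nu_0^W,\nu_1^W).\tag{1}$$
By convexity, $\mathbb E\,\mathrm{KL}(Q_y^W\|\mu_y^{\otimes d})\le Rd$. Lemma A.2, Lemma A.3 with $F=\mathcal X^d$, and Jensen's inequality bound the right side of (1) by
$$\Delta(R+c\varepsilon_d,R+c\varepsilon_d)+2c\varepsilon_d.$$
This tends to $\Delta(R,R)$.

(ii) Suppose $g\ge4\eta>0$ along a subsequence. Since $a_0+a_1-1\le\min(a_0,a_1)$, the event $E=\{\min_ya_y(W)\ge2\eta\}$ has probability at least $2\eta$. Let
$$F_y(w)=\{x:\ P_y^{\otimes d}(Z\in G_y(w)\mid X=x)\ge\eta\},$$
and define $b_y$ and $Q_y^w$ as in Lemma A.3. On $E$ we have $b_y\ge a_y-\eta\ge\eta$. By that lemma and the density bound, some $w\in E$ satisfies
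$$e(Q_0^w)+e(Q_1^w)\le\varepsilon_d/\eta^2,\qquad \mathrm{KL}(Q_y^w\|\mu_y^{\otimes d})\le Rd+\ln(1/\eta).$$
For the corresponding test laws, Lemma A.2 gives $\mathsf C_d(\nu_0,\nu_1)\le\Delta(R,R)+o(1)$.

Given $X=x\in F_y(w)$, the test input has independent coordinates and lies in $G_y(w)$ with probability at least $\eta$. By McDiarmid's inequality, the expected number of coordinates that must change, within the finite test alphabet, to reach $G_y(w)$ is at most $\sqrt{(d/2)\ln(1/\eta)}$. Thus $\mathbb E_{\nu_y}\operatorname{dist}(Z,G_y(w))^p=o(1)$. Minkowski's inequality now gives $\mathsf C_d(\nu_0,\nu_1)^{1/p}\ge s-o(1)$, a contradiction. ∎

### A.4 General Alphabets

Let $G_y(w)$ be the set of points whose closed $r$-ball is labeled $y$ by $f_w$. Any two points have a midpoint, up to an error of $1/(2d)$ in the Hamming case. So $G_0(w)$ and $G_1(w)$ are at distance at least $2r-1/d$, and for these sets $g=2\mathrm{Acc}_r-1$.

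Fix $\eta>0$ and quantize each coordinate in three steps.

1. Choose a finite-valued map $q:\mathcal Z\to\mathcal Z$ with $\mathbb E\,\delta(Z,q(Z))^p\le\eta^p$ in both classes. Let $D>0$ bound the diameter of its range.
2. Partition $\mathcal X$ into finitely many cells, on each of which the laws $P_y(q(Z)\in\cdot\mid X=x)$ vary by at most $(\eta/D)^p$ in total variation. Let $\hat X$ be the cell of $X$.
3. Given $X$, draw $\hat Z$ from $P_y(q(Z)\in\cdot\mid\hat X)$, maximally coupled with $q(Z)$.

The quantized test inputs are independent of $W$ given the quantized records. So $W$ is the output of a learner for the quantized data, and the bounds on posterior density and mutual information are preserved.

The pair $(\hat X,\hat Z)$ has the law of $(\hat X,q(Z))$, and a channel from $\hat X$ is a channel from $X$. The triangle inequality for $\mathsf C^{1/p}$ and Minkowski's inequality show that the quantized separation function satisfies
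$$\hat\Delta^{1/p}\le\Delta^{1/p}+2\eta.$$

Each coordinate has $\mathbb E\,\delta(Z,\hat Z)^p\le(2\eta)^p$. By the law of large numbers, a test input is within $3\eta$ of its quantization with probability $1-o(1)$. Enlarge each $G_y(w)$ by $3\eta$ and apply Lemma A.4 with $s=2r-7\eta$. Letting $\eta\to0$ proves (b) and (c).

For (d), every posterior on the quantized alphabet has density at most $\mu_{\min}^{-d}$. So Lemma A.4(ii) applies with any $R>\ln(1/\mu_{\min})$, and $\hat\Delta(R,R)^{1/p}\le2r^*(\infty)+2\eta$. ∎

## Appendix B. Analysis for Theorems 4.4(a) and 5.2

By continuity of $\Delta$, there are $R'\in(0,R)$ and a scheme with both rates below $R'$ and value above $(2r)^p$. Choose integers $L\to\infty$ with $L\ln(nM)=o(d)$, and put $k=\lfloor L^{1/4}\rfloor$. For Theorem 4.4(a) alone, take $M=1$.

### B.1 The Local Mechanism

The public randomness consists of i.i.d. copies $T_1,\dots,T_d$ of $T$. For a client of class $y$, write
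$$K(u\mid x)=\prod_tK_{y,T_t}(u_t\mid x_t),\qquad \Pi(u)=\prod_t\Pr[U_y=u_t\mid T=T_t].$$
The client proceeds as follows.

1. It draws $u\sim K(\cdot\mid x)$.
2. If $K(u\mid x)>e^{R'd}\Pi(u)$, or if an independent coin of bias $\gamma=1/(nd)$ comes up heads, it replaces $u$ by a fresh draw from $\Pi$.
3. It cuts $u$ into blocks of length $L$ and discards any remainder. For each block it sends a list of $k$ strings in uniformly random order: the true block and $k-1$ independent draws from the corresponding marginal of $\Pi$.

The model $W$ consists of the public randomness and all the lists.

After step 2, the law $Q(\cdot\mid x)$ of $u$ satisfies
$$\gamma\,\Pi(u)\le Q(u\mid x)\le(e^{R'd}+1)\,\Pi(u).\tag{2}$$
Step 3 is post-processing, and $\ln(1/\gamma)=o(d)$. So the mechanism is $Rd$-LDP for large $d$.

Over the public randomness and the data, $\ln(K/\Pi)$ is a sum of i.i.d. integrable terms that are bounded above and have mean below $R'$. It therefore exceeds $R'd$ with probability $e^{-\Omega(d)}$. With probability $1-o(1)$, no client makes a replacement. We may thus analyze accuracy and reconstruction with step 2 omitted.

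### B.2 The Classifier

Apply Kantorovich duality [26, Theorem 5.10] to each of the finitely many pairs of posteriors in the scheme. This gives bounded continuous functions $\varphi_{\tau uv},\psi_{\tau uv}$ with
$$\varphi_{\tau uv}(a)-\psi_{\tau uv}(b)\le\delta(a,b)^p,$$
such that $A=\mathbb E\,\varphi_{TU_0U_1}(Z_0)$ and $B=\mathbb E\,\psi_{TU_0U_1}(Z_1)$ satisfy $A-B>(2r)^p+2\theta$ for some $\theta>0$. Let $H$ bound all these functions in absolute value.

Define $\chi_{\tau uv}(z)=\sup_a[\varphi_{\tau uv}(a)-2^{p-1}\delta(a,z)^p]$. Since $\delta(a,b)^p\le2^{p-1}(\delta(a,z)^p+\delta(b,z)^p)$, all $a,b,z$ satisfy
$$\varphi_{\tau uv}(a)-2^{p-1}\delta(a,z)^p\le\chi_{\tau uv}(z)\le\psi_{\tau uv}(b)+2^{p-1}\delta(b,z)^p.\tag{3}$$
For clients $(0,i)$ and $(1,j)$, put
$$S_{ij}(z)=\frac1d\sum_{\text{blocks }\mathcal B}\ \max_u\min_v\sum_{t\in\mathcal B}\chi_{T_tu_tv_t}(z_t),$$
where $u$ and $v$ range over their respective lists for the block $\mathcal B$. The classifier outputs $0$ exactly when $\max_i\min_jS_{ij}(z)>(A+B)/2$.

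### B.3 Robust Accuracy

Suppose $\operatorname{dist}(z,Z_{0,i})\le r$. Choose the true string $u^*$ of client $(0,i)$ in each maximum. By (3),
$$S_{ij}(z)\ge\frac1d\sum_{\mathcal B}\min_v\sum_{t\in\mathcal B}\varphi_{T_tu^*_tv_t}(Z_{0,i,t})-2^{p-1}r^p.\tag{4}$$
The right side does not depend on $z$.

Given the public randomness, each entry of a list of client $(1,j)$ has the product law $\Pi$ of class $1$ on that block, and is independent of client $(0,i)$. So each inner sum in (4) consists of $L$ i.i.d. terms of mean $A$. The minimum of the $k$ sums has mean at least $LA-kH\sqrt L=L(A-o(1))$.

The blocks are independent. By Hoeffding's inequality, the first term of (4) is at least $A-\theta$ except with probability $e^{-\Omega(d/L)}$. Outside this event, $S_{ij}>(A+B)/2$ throughout the ball around $Z_{0,i}$.

Likewise, choose the true string of client $(1,j)$ in each minimum and use the right side of (3). This gives $S_{ij}\le B+\theta+2^{p-1}r^p<(A+B)/2$ throughout the ball around $Z_{1,j}$, with the same failure probability.

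Since $2n^2e^{-\Omega(d/L)}\to0$, all these inequalities hold together with probability $1-o(1)$. Every ball is then labeled correctly, which proves Theorem 4.4(a). ∎

### B.4 Reconstruction

Fix a client and condition on $W$. The blocks of its record remain independent. Each list consists of i.i.d. strings whatever the position of the true one, so that position is still uniform. If $u^1,\dots,u^k$ is the list covering coordinate $t$, the posterior of that coordinate is
$$\frac1k\sum_{l=1}^k\operatorname{law}(X_y\mid U_y=u^l_t,\ T=T_t).$$

Let $\lambda_t$ be the total variation distance between the empirical law of $u_t^1,\dots,u_t^k$ and $\operatorname{law}(U_y\mid T=T_t)$. Set $\lambda_t=0$ on discarded coordinates. The posterior of coordinate $t$ is within $\lambda_t$ of its prior, and $\mathbb E\lambda_t\le\sqrt{|\mathcal U|/k}\to0$. By Hoeffding's inequality over blocks, $\frac1d\sum_t\lambda_t\le\eta/2$ except with probability $e^{-\Omega(d/L)}$.

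On this event, any fixed guess has posterior expected loss at least $D_y-\eta/2$. A second application of Hoeffding's inequality shows that its loss is at most $D_y-\eta$ with posterior probability at most $e^{-\eta^2d/(2L)}$. A union bound over the $M$ guesses and $2n$ clients proves Theorem 5.2. ∎

## Appendix C. Analysis for Theorem 4.5

### C.1 Gaussian Data

Fathi's inequality [21, Theorem 1.1] states that, for laws $\alpha,\beta$ with finite second moments and $\alpha$ centered,
$$\mathsf C(\alpha,\beta)\le2\,\mathrm{KL}(\alpha\|N(0,1))+2\,\mathrm{KL}(\beta\|N(0,1)).$$
Center both laws and rescale by $s>0$. With $h$ denoting differential entropy and $m_\alpha,m_\beta$ the means, this gives
$$\mathsf C(\alpha,\beta)\le(m_\alpha-m_\beta)^2+\operatorname{Var}\alpha+\operatorname{Var}\beta+2s^2\big[\ln(2\pi s^2)-h(\alpha)-h(\beta)\big].$$

Apply this to the posteriors of a scheme with rates at most $R$, taking $s^2=1-\rho^2+\rho^2e^{-2R}$. Given $T$, the two posterior means are independent and centered. So the first three terms have total expectation $2$. The conditional entropy power inequality [27, Chapter 2] gives
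$$e^{2h(Z_y\mid U_y,T)}\ge\rho^2e^{2h(X_y\mid U_y,T)}+2\pi e(1-\rho^2)\ge2\pi e\,s^2.$$
The value is therefore at most $2-2s^2=2\rho^2(1-e^{-2R})$.

Conversely, let $U_y$ be $X_y$ plus Gaussian noise, with $I(X_y;U_y)=R$. Then $\mathbb E[Z_y\mid U_y]$ has variance $\rho^2(1-e^{-2R})$. Finite quantizations of $U_y$ approach this variance without increasing the rate. Since $\mathsf C(\alpha,\beta)\ge(m_\alpha-m_\beta)^2$, the upper bound is approached. ∎

### C.2 Boolean Data

**Lemma C.1.** *Let $s>0$, $a=\tanh s$ and $\kappa=s/a$. For all $m,m'\in[-1,1]$,*
$$s|m-m'|+\kappa mm'-J(m)-J(m')\le sa-J(a).$$

*Proof.* By symmetry, it suffices to maximize
$$F(x,y)=s(x+y)-\kappa xy-J(x)-J(y)$$
on $[-1,1]^2$. Since $J'=\operatorname{artanh}$, the maximum is interior. It satisfies $x=g(y)$ and $y=g(x)$, where $g(y)=\tanh(s-\kappa y)$.

We have $g(0)=a$ and $g(a)=0$, and $g$ has a fixed point $y^*\in(0,a)$. So $0$, $y^*$ and $a$ are fixed points of the increasing map $\phi=g\circ g$.

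The Schwarzian derivative of $g$ is $-2\kappa^2$. By the composition rule, $\phi$ also has negative Schwarzian derivative, which means that $(\phi')^{-1/2}$ is strictly convex. Hence $\phi'=1$ has at most two solutions. By Rolle's theorem, one lies in $(0,y^*)$, one lies in $(y^*,a)$, and $\phi$ has no further fixed points.

Strict convexity then gives $\phi'(y^*)>1$, that is, $\kappa(1-y^{*2})>1$. So the Hessian of $F$ at $(y^*,y^*)$ is indefinite. The maximum is therefore $F(a,0)=F(0,a)=sa-J(a)$. ∎

For a scheme, let $m_y=\mathbb E[X_y\mid U_y,T]$. Its rates are $\mathbb EJ(m_y)$, its value is $\frac\rho2\mathbb E|m_0-m_1|$, and $\mathbb E[m_0m_1]=0$.

If $2R=J(a)<\ln2$, Lemma C.1 gives $\mathbb E|m_0-m_1|\le a$. If $2R\ge\ln2$, the inequality $|m_0-m_1|\le1-m_0m_1$ gives the same bound with $a=1$.

For equality, let $T$ be a fair bit. Class $T$ reports its coordinate correctly with probability $(1+a)/2$, and the other class reports nothing. Both rates are $J(a)/2\le R$, and the value is $\rho a/2$. ∎

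## Appendix D. Analysis for the Remaining Results

**Proof of Corollary 4.6.** Let $r<r^*(R)$ and $\Lambda=e^{R'd}+1$, with $R'$ as in Appendix B. Give each client a public list of $\lceil\Lambda d\rceil$ independent draws from $\Pi$. For large $d$ this number is at most $e^{Rd}$.

By (2), the client can accept each draw $u$ with probability $Q(u\mid x)/(\Lambda\Pi(u))$. The first accepted draw has law $Q(\cdot\mid x)$, and none is accepted with probability at most $e^{-d}$. Take the decoys and list orders from the public randomness too. The classifier is then determined by $2n$ indices. Fix a value of the public randomness at which the accuracy is at least its average.

Conversely, if $W$ takes at most $e^{2nRd}$ values, independence of the records gives $\sum_{y,i}I(X_{y,i};W)\le2nRd$. Use a public fair coin to decide whether to swap the two classes before training and flip the predictions afterwards. This preserves accuracy and gives average leakage $Rd$ in each class. Now apply Theorem 4.4(c). ∎

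**Proof of Corollary 4.7.** Each client can resample its record through the coupling, in either direction. This converts learners for the true source into learners for independent $m$-blocks, and back, and it preserves all three privacy conditions.

Use $\lceil N/m\rceil$ blocks in the first conversion and $\lfloor N/m\rfloor$ in the second, ignoring leftover symbols, so that the budgets are respected. By Markov's inequality, a conversion loses at most $\sqrt{\eta_m}+o(1)$ in radius and in accuracy.

If $r<\limsup_m r_m^*(mR)$, then Theorem 4.4(a) and a diagonal choice of $m$ give $RN$-LDP learners with accuracy tending to $1$. If $r>\liminf_m r_m^*(mR)$, then parts (b) and (c) transfer as $m\to\infty$ along a subsequence. No radius can satisfy both conclusions, so the limit exists. ∎

**Proof of Proposition 5.3.** Inequality (1) holds for every learner, with $s=2r-1/d$. Apply the triangle inequality through the uniform law, and then Lemma A.1 with the uniform law as second argument. This gives
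$$
\begin{aligned}
2r-o(1)&\le\sum_y\frac1{2d}\sum_t\mathbb E\,\big|\mathbb E[\bar Z_{y,t}\mid\bar Z_{y,<t},W]\big|\\
&\le\rho\sum_y\frac1{2d}\sum_t\mathbb E\,\big|\mathbb E[\bar X_{y,t}\mid\bar X_{y,<t},W]\big|.
\end{aligned}
$$
The second step is Jensen's inequality, since $\bar Z_{y,<t}$ is a noisy copy of $\bar X_{y,<t}$. A sign with conditional mean $m$ can be predicted with probability $\frac12+\frac{|m|}2$. Averaging over the two classes gives advantage at least $r/\rho-o(1)$.

For optimality, run the mechanism of Appendix B on the scheme of C.2, with any $a>4r/\rho$. Even an attacker who sees the true strings has advantage only $a/4+o(1)$. Let $a$ decrease to $4r/\rho$. ∎
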